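\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\usepackage{times}

\newcommand\bbR{\mathbb R}
\newcommand\bbC{\mathbb C}
\newcommand\bbZ{\mathbb Z}
\newcommand\cA{\mathcal A}
\newcommand\cL{\mathcal L}
\newcommand\cN{\mathcal N}
\newcommand\cR{\mathcal R}
\newcommand\bk{\boldsymbol k}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Sample orientation and the recovery of missing data
in coherent diffraction imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intensities hidden by the beamstop in a coherent diffraction imaging
(CDI) experiment can be computed from the measured ones by a linear method,
whose condition number is exponentially large in the size of the beamstop.
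The exponent is known when the beamstop and the support of the
autocorrelation are squares, or cubes, with parallel sides. We ask what
happens when the sample is rotated. For two squares we prove that the
exponent is the same at every angle, and we find the exact worst-case noise
amplification at the center of the beamstop. For a regular $p$-gon and
$q$-gon, the exponent of this amplification is independent of the angle if
and only if $\{p,q\}$ is not one of the five Platonic pairs. For cubes in
three dimensions, rotation strictly increases the exponent, except when the
cubes share an axis and at exactly two further orientations, up to symmetry.
\end{abstract}

\section{Introduction}
A CDI experiment records $|\widehat\rho(\bk)|^2$, where $\rho$ is an unknown,
compactly supported density, at the frequencies $\bk$ that are not covered by
a beamstop. This intensity is the Fourier transform of the autocorrelation
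$\rho\star\rho$, so it is band-limited, and the hidden values are determined
by the visible ones. They are only weakly constrained, however
\cite{Thibault}. Barmherzig, Barnett, Epstein, Greengard, Magland and
Rachh~\cite{BBEGMR} compute them by least squares. For the beamstop
$[-k_0,k_0]^d$ and the autocorrelation support
$[-\frac\beta2,\frac\beta2]^d$, they find that in the limit of fine sampling
the norm of the recovery operator is
\begin{equation}\label{aligned}
 \kappa\sim\frac{e^{c}}{\sqrt{4\pi d}\,[\beta k_0]^{1/4}},
 \qquad c=\pi\beta k_0\to\infty,
\end{equation}
and they point out that the exponent is the same in every dimension.

Formula~\eqref{aligned} comes from separating variables and applying Fuchs'
asymptotics for the first prolate spheroidal eigenvalue~\cite{Fuchs}. It
therefore requires the sides of the sample to be parallel to those of the
beamstop. But the beamstop is fixed in the laboratory, while the sample may
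be turned through any angle. Does this change the exponent?

For two squares at an angle $\phi\in[0,\frac\pi4]$, the classical results
leave a large gap. Slepian's analysis of the disk~\cite{Slepian}, applied to
the inscribed disks, gives an exponent of at least $c$. Restriction to lines
gives at most $c/\cos\phi$, which reaches $\sqrt2\,c$. Later work includes
explicit one-dimensional bounds of Barnett~\cite{Barnett}, sharp estimates of
Kulikov~\cite{Kulikov} for the eigenvalues near $1$, and higher-dimensional
estimates of Kulikov and Dam Larsen~\cite{KDL}. For general pairs of sets,
these last estimates, like the Nazarov--Jaming inequality~\cite{Jaming}, do
not specify the constant in the exponent. To our knowledge it has not been
determined for two squares at any angle other than a multiple of $\pi/2$.

In this note we show that, at \emph{every} angle and for all $c\ge2$,
\begin{equation}\label{main}
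 a\,c^{-1/2}e^{c}\le\kappa\le\sqrt{\cosh 2c},
\end{equation}
where $a>0$ is an absolute constant. Our findings are as follows.
\begin{enumerate}
\item In the plane, the exponent in~\eqref{aligned} does not depend on the
  orientation of the sample. The worst-case amplification of bounded noise at
  $\bk=0$ is exactly $\cosh c$, whatever the angle.
\item For a regular $p$-gon and a regular $q$-gon, the exponent of this
  amplification is independent of the angle precisely when
  $\frac1p+\frac1q\le\frac12$. Two squares are thus a borderline case.
\item Once the sample is rotated, the dimension does matter. For $d\ge3$
  almost every orientation has a strictly larger exponent
  than~\eqref{aligned}. For $d=3$ we list all the exceptions.
\end{enumerate}

Section~\ref{s.op} sets up the problem. In Section~\ref{s.crit} we give an
algebraic condition, necessary and sufficient, for a pair of convex sets to
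have the same exponent as a pair of inscribed balls. We solve this condition
for polygons in Section~\ref{s.poly} and study it for cubes in
Section~\ref{s.cube}. Two longer arguments are placed in the appendices.

\section{The Recovery Operator}\label{s.op}
We use $x=\bk/k_0$ as the coordinate on the detector. Let $W$ be the beamstop
in this coordinate, and let $K$ be the autocorrelation support divided by
$\beta/2$. Throughout, $K$ and $W$ are compact convex subsets of $\bbR^d$
that contain the closed unit ball $B$. Data are measured on
$\Omega=\bbR^d\setminus\operatorname{int}W$. We say that $f$ has
\emph{spectrum} in $cK$ if
\begin{equation}\label{spec}
 f(x)=\int e^{-i\xi\cdot x}\varphi(\xi)\,d\xi
\end{equation}
for a distribution $\varphi$ supported in $cK$. The diffraction intensity has
this form, with $c=\pi\beta k_0$. An autocorrelation support satisfies
$K=-K$, but we assume this only where it is stated.

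Let $\Pi$ be the orthogonal projection of $L^2(\bbR^d)$ onto the functions
with spectrum in $cK$. The recovery operator $\cR:L^2(\Omega)\to L^2(W)$
completes the data so as to minimize the distance to the range of $\Pi$. With
$T=1_W(1-\Pi)1_W$, acting on $L^2(W)$, we have
$\cR=-T^{-1}1_W(1-\Pi)1_\Omega$, and so $\cR\cR^*=T^{-1}-1$. If
$\lambda_0<1$ is the largest eigenvalue of $1_W\Pi1_W$, then
\begin{equation}\label{kappa}
 \kappa(c)^2\equiv\|\cR\|^2=\frac{\lambda_0}{1-\lambda_0}
 =\sup_{0\ne h=\Pi h}\frac{\int_W|h|^2}{\int_\Omega|h|^2}.
\end{equation}
The same identity holds in the discrete model of~\cite{BBEGMR}. There
$\lambda_0$ is the squared norm of a block of the DFT matrix. After
rescaling, this block is an integral operator whose kernel converges in $L^2$
as both grids are refined. Hence $\kappa(c)$ is the limit of the discrete
norms.

The effect of bounded noise on the forward intensity is measured by
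\[
 M(c)=\sup\bigl\{|f(0)|:\ f\text{ is bounded, has spectrum in }cK,
 \text{ and }|f|\le1\text{ on }\Omega\bigr\}.
\]
We fix a real Schwartz function $\chi$, the Fourier transform of a smooth
even probability density on $B$. Thus $|\chi|\le\chi(0)=1$, and
$\chi\ge\frac12$ on $B$.

\begin{lemma}\label{l.lower}
The function $M$ is nondecreasing, $M(c+c')\ge M(c)M(c')$, and
$M(c)\ge\cosh c$. There are positive constants $a_d$ and $a_K$ such that, for
$c\ge2$,
\begin{equation}\label{lower}
 \kappa(c)\ge a_d\,c^{-d/4}e^c,\qquad
 1+\kappa(c)^2\ge a_K\,c^{-d}M(c-1)^2.
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because $0\in K$ and $cK+c'K=(c+c')K$. Put
$\varrho=\sqrt{x\cdot x-1}$. For complex $x$ we have
$|\Im\varrho|\le1+|\Im x|$, so the entire function $\cos(c\varrho)$ has
spectrum in $cB$ by the Paley--Wiener theorem. It is bounded by $1$ on
$\Omega$ and equals $\cosh c$ at the origin. (In one variable this is van der
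Maas' function~\cite{Maas}.)

By Bessel's integral, $h=\chi\,J_0((c-1)\varrho)$ also has spectrum in $cB$.
As $J_0(t)^2\le2/(\pi t)$ for $t>0$, we have $\int_\Omega|h|^2=O(1/c)$. For
$|x|\le c^{-1/2}$ we have $h\ge\frac12I_0(c-2)$, which is at least a constant
times $c^{-1/2}e^c$. This proves the first bound in~\eqref{lower}. For the
second, let $f$ be admissible in the definition of $M(c-1)$. Then $f\chi$ has
spectrum in $cK$, and
\[
 (2\pi)^d|f(0)|^2\le|cK|\,\|f\chi\|_2^2
 \le|cK|\,(1+\kappa(c)^2)\,\|\chi\|_2^2.\qedhere
\]
\end{proof}

\begin{definition}
The pair $(K,W)$ has the \emph{minimal rate} if $M(c)\le e^c$ for all $c>0$.
\end{definition}

If instead $M(c_0)>e^{c_0}$ for a single $c_0$, then
$M(c)\ge M(c_0)^{\lfloor c/c_0\rfloor}$. By~\eqref{lower}, a pair without the
minimal rate therefore satisfies
\begin{equation}\label{bad}
 M(c)\ge e^{(1+\delta)c}\quad\text{and}\quad\kappa(c)\ge e^{(1+\delta)c}
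\end{equation}
for some $\delta>0$ and all large $c$.

\section{A Criterion for the Minimal Rate}\label{s.crit}
One way to bound $f(0)$ is to restrict $f$ to a complex curve that passes
through the origin and has its boundary in $\Omega$. To obtain a condition
that is also necessary, we allow the coordinates of the curve to be
operators.

We write $\sigma(T)$ for the joint spectrum of a tuple $T=(T_1,\dots,T_d)$ of
commuting bounded self-adjoint operators. By the spectral theorem,
\begin{equation}\label{dist}
 \operatorname{dist}(x,\sigma(T))^2
 =\inf_{\|w\|=1}\sum_j\|(T_j-x_j)w\|^2 .
\end{equation}
In particular, $\sigma(T)$ depends continuously on $T$.

\begin{definition}
A \emph{pencil} for $(K,W)$ is a family $X_j(\tau)=A_j+\tau C_j$,
$1\le j\le d$, with $A_j,C_j$ bounded self-adjoint operators on a Hilbert
space, such that:
\begin{itemize}
\item[(P1)] for each real $\tau$ the $X_j(\tau)$ commute, and
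  $\sum_jX_j(\tau)^2=1+\tau^2$;
\item[(P2)] $x\cdot A\le1$ for all $x\in W$, and $\xi\cdot C\le1$ for all
  $\xi\in K$;
\item[(P3)] there are unit vectors $\psi_n$ with $X_j(-i)\psi_n\to0$ for
  every $j$.
\end{itemize}
\end{definition}

\noindent
By (P1), $A$ and $C$ are each commuting tuples with spectrum in the unit
sphere. A unit vector $v$ satisfies $x\cdot v\le1$ on $W$ exactly when
$v\in\partial W$. So (P2) says that
\begin{equation}\label{contact}
 \sigma(A)\subset\partial B\cap\partial W,\qquad
 \sigma(C)\subset\partial B\cap\partial K.
\end{equation}
The sign in (P3) is immaterial, since conjugation by an antiunitary map
reverses it and preserves (P1) and (P2).

\begin{theorem}\label{t.crit}
The pair $(K,W)$ has the minimal rate if and only if it has a pencil. In that
case:
\begin{enumerate}
\item[(a)] there are a pencil and a unit vector $\psi$ with $X_j(-i)\psi=0$
  for all $j$;
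\item[(b)] if $K=-K$, then $M(c)=\cosh c$ and $\kappa(c)\le e^c$ for all
  $c>0$;
\item[(c)] if $K=-K$ and $W=-W$, then $\kappa(c)^2\le\cosh2c$ for all $c>0$.
\end{enumerate}
\end{theorem}

\noindent
For symmetric $K$, then, the minimal rate is equivalent to
$\log\kappa(c)\sim c$. The necessity of a pencil, together with (a), is proved
in Appendix~\ref{A1}. Here we prove the rest.

\begin{proof}
Suppose a pencil is given. We first check that
$\sigma(X(\tau))\subset\Omega$ for real $\tau$. Let $x\in\sigma(X(\tau))$, so
that $|x|^2=1+\tau^2$, and choose unit vectors with
$(X_j(\tau)-x_j)w_n\to0$. Then
\[
 2-2\langle(x\cdot A)w_n,w_n\rangle
 =\sum_j\|(x_j-A_j)w_n\|^2-\sum_j\|\tau C_jw_n\|^2\longrightarrow0 .
\]
By (P2), $x$ cannot be an interior point of $W$.

Let $f$ be admissible in the definition of $M(c)$. Replacing $f$ by
$f(x)\chi(\epsilon x)$ and $c$ by $c+\epsilon$, and letting $\epsilon\to0$ at
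the end, we may assume that $\varphi\in L^1$ in~\eqref{spec}. Consider the
entire functions
\[
 g_n(\tau)=\int\varphi(\xi)\,
 \bigl\langle e^{-i\xi\cdot X(\tau)}\psi_n,\psi_n\bigr\rangle\,d\xi .
\]
For real $\tau$ we have $g_n(\tau)=\langle f(X(\tau))\psi_n,\psi_n\rangle$,
so $|g_n(\tau)|\le1$. The Hermitian part of $-i\xi\cdot X(\tau)$ is
$(\Im\tau)\,\xi\cdot C$. Hence (P2) gives
$|g_n(\tau)|\le\|\varphi\|_1e^{c\Im\tau}$ in the upper half-plane, and the
Phragm\'en--Lindel\"of principle gives $|g_n(i)|\le e^c$. Since
$X_j(i)^*=X_j(-i)$, condition (P3) implies that $g_n(i)\to f(0)$. Thus
$M(c)\le e^c$.

Now let $K=-K$. We may take $f$ real, so $g_n$ is real on $\bbR$, and it has
exponential type at most $c$. Duffin and Schaeffer proved that such a
function, if bounded by $1$ on $\bbR$, is bounded by $\cosh(c\Im\tau)$
everywhere; see \cite{DS} or \cite[\S6.2]{Boas}. With Lemma~\ref{l.lower}
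this gives $M(c)=\cosh c$.

To bound $\kappa$ we exchange the two sets. Since $K=-K$, the family
$-C+\tau A$ is a pencil for $(W,K)$. Given $h=\Pi h$, put
\[
 F(\xi)=\int_W|h(x)|^2e^{-2ic\,\xi\cdot x}\,dx .
\]
This function has spectrum in $2cW$. The same integral over all of $\bbR^d$
vanishes for $\xi\notin\operatorname{int}K$, because $|h|^2$ is integrable
and has spectrum in $2cK$. So $|F(\xi)|\le\int_\Omega|h|^2$ for these $\xi$.
What we have already proved, applied to $(W,K)$, yields
\[
 \int_W|h|^2=F(0)\le e^{2c}\int_\Omega|h|^2 ,
\]
with $\cosh2c$ in place of $e^{2c}$ if $W=-W$. Now use~\eqref{kappa}.
\end{proof}

Ordinary curves give pencils through the following lemma, which is also
proved in Appendix~\ref{A1}.

\begin{lemma}\label{l.curve}
Let $x=(x_1,\dots,x_d)$ and $\tau$ be rational functions of $z$, real on
$|z|=1$, with $x\cdot x=1+\tau^2$, $x(0)=0$ and $\tau(0)=i$. Suppose that in
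$|z|<1$ they have no poles and $\Im\tau>0$. If $x\in\partial W$ at each zero
of $\tau$, and $x/\tau\in\partial K$ at each pole of $\tau$, then $(K,W)$ has
a pencil.
\end{lemma}

\section{Squares and Regular Polygons}\label{s.poly}
We identify $\bbR^2$ with $\bbC$. Let $K$ be the regular $q$-gon that touches
the unit circle at the $q$th roots of unity. Let $W$ be the regular $p$-gon
that touches it at $e^{i\phi}$ times the $p$th roots of unity.

\begin{theorem}\label{t.poly}
If $\frac1p+\frac1q\le\frac12$, then $(K,W)$ has the minimal rate for every
$\phi$. In the remaining five cases it has the minimal rate if and only if
\[
 \begin{array}{ll}
 e^{6i\phi}=-1&\text{for }(p,q)=(3,3),\\
 e^{12i\phi}=-1&\text{for }(p,q)=(3,4),\ (4,3),\\
 e^{30i\phi}=1&\text{for }(p,q)=(3,5),\ (5,3).
 \end{array}
\]
\end{theorem}

\noindent
The case $p=q=4$, with Theorem~\ref{t.crit} and Lemma~\ref{l.lower},
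gives~\eqref{main} and $M(c)=\cosh c$. Only the points of contact enter
into~\eqref{contact}, so these conclusions hold for any two convex sets of
inradius $1$ that are invariant under a quarter turn about the origin.

\begin{proof}
Put $U=C_1+iC_2$ and $V=A_1+iA_2$. Condition (P1) says that
$(V+\tau U)/\sqrt{1+\tau^2}$ is unitary for all real $\tau$. This means that
$U$ and $V$ are unitary and $U^*V+V^*U=0$, that is, $V=iUS$ for a unitary
involution $S$. By~\eqref{contact}, (P2) says that $U^q=1$ and
$V^p=e^{ip\phi}$. With $\vartheta=\phi-\frac\pi2$, the two conditions
therefore ask for unitary operators such that
\begin{equation}\label{rel}
 U^q=1,\qquad S^2=1,\qquad (US)^p=e^{ip\vartheta}.
\end{equation}
The operators $X_1(-i)\pm iX_2(-i)$ are $iU(S-1)$ and $-i(S+1)U^*$. So, with
$S'=USU^*$, condition (P3) becomes
\begin{equation}\label{vac}
 (S-1)\psi_n\to0,\qquad (S'+1)\psi_n\to0 .
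\end{equation}

Suppose first that $\frac1p+\frac1q\le\frac12$. Then the Euclidean or
hyperbolic plane is tiled by regular $p$-gons, with $q$ at each vertex. We
place a constant magnetic field on the tiling, as in Harper's model
\cite{Harper}. Choose a $1$-form whose differential is the multiple of the
area form that has integral $p\vartheta$ over each tile, and let $\alpha(e)$
be its integral along the oriented edge $e$. On the space $\ell^2$ of
oriented edges define
\[
 S\delta_e=e^{i\alpha(e)}\delta_{\bar e},\qquad U\delta_e=\delta_{e'} ,
\]
where $\bar e$ is $e$ reversed, and $e'$ is the next edge clockwise about the
initial vertex of $e$. The operator $US$ moves each edge one step
counterclockwise around the tile on its left. Thus \eqref{rel} follows from
Stokes' theorem.

Up to phases, $S$ and $S'$ permute the oriented edges. The group of
orientation-preserving symmetries of the tiling acts simply transitively on
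these edges. If we identify the edges with this group, the two permutations
are right multiplications by half-turns about two different points. The
product of these half-turns is a translation, of infinite order. The orbit of
an edge is therefore a two-sided infinite chain, whose links belong
alternately to $S$ and to $S'$. On this chain we solve $S\psi=\psi$ and
$S'\psi=-\psi$ one link at a time, with entries of modulus $1$. Keeping $n$
consecutive entries and normalizing gives~\eqref{vac}, with errors
$O(n^{-1/2})$.

Now suppose that $\frac1E\equiv\frac1p+\frac1q-\frac12>0$. Then $E=6$, $12$
or $30$ is the number of edges of the Platonic solid $\{p,q\}$. We use the
following classical fact \cite[\S6.5]{CM}. The group
\[
 G=\langle u,s,r:\ u^q=s^2=r^p=usr\rangle
\]
is isomorphic to the group of unit quaternions covering the rotations of this
solid. Here $z=usr$ is the quaternion $-1$, $u$ covers a rotation through
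$2\pi/q$ about a vertex, and $s$ covers the half-turn about the midpoint of
an edge at that vertex. Put $\eta=-E\vartheta$. The substitution
\[
 u=e^{i\eta/q}U,\qquad s=e^{i\eta/2}S,\qquad
 r=e^{i\eta/p+i\vartheta}(US)^{-1}
\]
identifies the solutions of~\eqref{rel} with the unitary representations of
$G$ in which $z$ acts as $e^{i\eta}$. It takes $\gamma=sus^{-1}u^{-1}$ to
$SS'$.

Up to a common sign, the pure quaternions $s$ and $usu^{-1}$ point to the
midpoints of consecutive edges at a vertex. The angle between them is
$\pi/h$, where $h=2,3,5$ for $E=6,12,30$. So $\gamma$ has real part
$\cos(\pi/h)$; it has order $2h$, and $\gamma^h=z$. By~\eqref{vac},
$(\gamma+1)\psi_n\to0$, and hence
\begin{equation}\label{quant}
 e^{-iE\vartheta}=(-1)^h .
\end{equation}
This is the condition in the theorem.

Conversely, assume~\eqref{quant}, and take the representation of $G$ induced
from the character $\gamma\mapsto-1$ of $\langle\gamma\rangle$. In it $z$
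acts as $e^{i\eta}$, and $\ker(SS'+1)\ne0$. On this kernel, which is
invariant under $S$, we have $S'=-S$. An eigenvector of $S$ in it is
annihilated either by both $X_j(-i)$ or by both $X_j(i)$. As noted
after~\eqref{contact}, either sign suffices.
\end{proof}

\section{Cubes}\label{s.cube}
Let $K=[-1,1]^d$, with axes $e_1,\dots,e_d$. Let
$W=\{x:\ |y_j|\le1\text{ for all }j\}$, where $y_j=v_j\cdot x$ and the $v_j$
are the rows of an orthogonal matrix $O$. We call two such matrices
\emph{equivalent} if they differ by permutations and sign changes of rows and
columns. The cubes \emph{share an axis} if $v_j=\pm e_i$ for some $i,j$. Put
$b_\pm=\sqrt{4\pm\sqrt6}$.

\begin{theorem}\label{t.cube}
For $d=3$, the pair $(K,W)$ has the minimal rate if and only if the cubes
share an axis, or $O$ is equivalent to a reflection $I-2\nu\nu^T/|\nu|^2$ with
\[
 \nu=(1,1,1)\qquad\text{or}\qquad\nu=(-2,\,b_+,\,b_-).
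\]
For every $d\ge3$ and almost every $O$ the rate is not minimal, so
that~\eqref{bad} holds.
\end{theorem}

We begin with sufficiency. If $e$ is a shared axis, then $A=e\,\sigma_1$,
$C=e\,\sigma_2$ is a pencil, where $\sigma_1,\sigma_2$ are Pauli matrices.
The two reflections come from Lemma~\ref{l.curve}, with $z=e^{i\theta}$. In
both of the following examples just one coordinate of $x$ is infinite at each
pole of $\tau$, so that $x/\tau=\pm e_i$ there.

\begin{example}\label{ex1}
Let
\[
 x_j=\frac1{3\sin(\theta+2\pi j/3)}\quad(j=1,2,3),\qquad\tau=-\cot3\theta .
\]
Then $x\cdot x=\csc^23\theta=1+\tau^2$, and the conditions in $|z|<1$ are
clear. At the zeros of $\tau$, the point $x$ is a cyclic permutation of
$\pm\frac13(-1,2,2)$. Up to sign, these are the rows of the first reflection.
The cubes differ by a turn of $60^\circ$ about a body diagonal, as in a
twinned cubic crystal.
\end{example}

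\begin{example}\label{ex2}
Let $P=t^2-6t+3$, with roots $s_\pm=3\pm\sqrt6$, and let $Q=3t^2-6t+1$, with
roots $s_\pm/3$. Direct expansion gives
\begin{gather}
 \frac1t+\frac{b_+^2}{t-s_+}+\frac{b_-^2}{t-s_-}=\frac{3Q}{tP},\label{pf}\\
 (1+t)\bigl[(tP)'Q-tPQ'\bigr]=3\,(tP^2+Q^2).\label{wr}
\end{gather}
With $t=\tan^2\theta$, set
\[
 x=\frac1{3\sin\theta}\Bigl(1,\ \frac{b_+t}{t-s_+},\ \frac{b_-t}{t-s_-}\Bigr),
 \qquad\tau=-\frac{Q}{P\tan\theta}.
\]
Differentiating~\eqref{pf} and using~\eqref{wr}, we get
$x\cdot x=1+Q^2/(tP^2)=1+\tau^2$. By~\eqref{pf}, $\tau$ is a positive
combination of terms $-1/(\tan\theta-\lambda)$ with $\lambda$ real, so
$\Im\tau>0$ in $|z|<1$. All poles of $x$ have real $\theta$. At $z=0$ we have
$\tan\theta=i$, $x=0$ and $\tau=i$. The zeros of $\tau$ are at $t=\infty$,
$s_-/3$ and $s_+/3$, where $\pm x$ is, in that order, a row of
\[
 \frac16\begin{pmatrix}2&2b_+&2b_-\\ 2b_+&2-\sqrt6&-\sqrt{10}\\
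 2b_-&-\sqrt{10}&2+\sqrt6\end{pmatrix}.
\]
This is the second reflection.
\end{example}

We turn to necessity. Suppose that the rate is minimal and that no axis is
shared. Take a pencil and a vector $\psi$ as in Theorem~\ref{t.crit}(a), and
restrict to the smallest closed subspace that contains $\psi$ and is
invariant under all $A_j$ and $C_j$. By~\eqref{contact},
$\sigma(A)\subset\{\pm v_j\}$ and $\sigma(C)\subset\{\pm e_i\}$. Let
\[
 \Sigma=\{(x,\tau):\ \tau\in\bbR,\ x\in\sigma(X(\tau))\}.
\]
When $d=3$ we also put
\[
 \pi_K=x_1x_2x_3,\quad\ell_K=\sum_j\pi_K(v_j)\,y_j,\qquad
 \pi_W=y_1y_2y_3,\quad\ell_W=\sum_i\pi_W(e_i)\,x_i .
\]

\begin{lemma}\label{l.eq}
\begin{enumerate}
\item[(i)] The points $x$ of $\Sigma$ span infinitely many distinct lines.
\item[(ii)] A quadratic form that vanishes at every $e_i$ and $v_j$ vanishes
  on $\Sigma$.
\item[(iii)] If $d=3$, then $\pi_K=\ell_K$ and $\pi_W=\tau^2\ell_W$ on
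  $\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (i) failed, the sets $\sigma(A\cos t+C\sin t)$, $0\le t\le\frac\pi2$,
would lie in a fixed finite set. They vary continuously, so we would have
$\sigma(A)=\sigma(C)$, and an axis would be shared.

For the rest, suppose that $F(x,\tau)$ is a polynomial with $F(0,\tau)=0$,
and that $F(X(\tau),\tau)=\tau^kT$ for some operator $T$ independent of
$\tau$. Then $T$ commutes with $X_j(\tau)$ for all real $\tau\ne0$, hence
with all $A_j$ and $C_j$. Setting $\tau=-i$ shows that $T\psi=0$. Therefore
$T=0$, and $F$ vanishes on $\Sigma$.

A quadratic form as in (ii) vanishes at $A$ and at $C$, so this argument
applies with $k=1$. For (iii), note that $C_iC_j=0$ when $i\ne j$, so
$X_iX_j$ has degree at most $1$ in $\tau$. Thus $X_1X_2X_3$ has degree at
most $2$, and its $\tau^2$ coefficient $T'$ has the form $T_mC_m$ for each
$m=1,2,3$. It follows that $T'C_i=0$ for all $i$, and
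$T'=T'\sum C_i^2=0$. Since $\pi_K(A)=\ell_K(A)$, the argument applies to
$\pi_K-\ell_K$ with $k=1$. In the same way $\pi_W(C+A/\tau)$ has degree at
most $1$ in $1/\tau$, and the argument applies to $\pi_W-\tau^2\ell_W$ with
$k=2$.
\end{proof}

Assume now that $O$ has no zero entry. By (i) there is a point $x=a$ of
$\Sigma$ that lies on none of the $2d$ axes. By (ii) and linear duality,
\[
 aa^T=\sum_jt_j\,v_jv_j^T-\sum_is_i\,e_ie_i^T
\]
for some real $t_j,s_i$, and so $(v_j\cdot a)\,a_i=(t_j-s_i)O_{ji}$. If some
$a_i$ were zero, all the $t_j$ would be equal, $aa^T$ would be diagonal, and
$a$ would lie on an axis. Likewise no $v_j\cdot a$ is zero. Hence $O$ is a
rescaled Cauchy matrix,
\begin{equation}\label{cauchy}
 O_{ji}=\frac{(v_j\cdot a)\,a_i}{t_j-s_i}.
\end{equation}
In particular, the matrix $(1/O_{ji})$ has rank at most $2$. But for
$O_{ji}=\delta_{ji}-2/d$ its rank is at least $d-1$, and changing the sign of
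a row gives such an example in the other component of the orthogonal group.
If $d\ge4$, analyticity shows that the rank exceeds $2$ almost everywhere.
This proves Theorem~\ref{t.cube} for $d\ge4$. The classification for $d=3$,
whose exceptional set has measure zero, is completed in Appendix~\ref{A2}.

\section{Conclusions}
We have determined when rotating the sample changes the exponential cost of
filling in the data behind a beamstop. For a square beamstop and a square
support in the plane it never does. Since an autocorrelation support is
centrally symmetric, the only pair of regular polygons arising in CDI for
which the angle affects the exponent is a triangular beamstop with a square
support. For cubes in three dimensions, the exponent in~\eqref{aligned} is
attained only at the orientations listed in Theorem~\ref{t.cube}.

Some questions are not settled here. The bounds~\eqref{main} determine
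$\kappa$ only to within a factor of order $c^{1/2}$, and the aligned
value~\eqref{aligned} has the order of their geometric mean. When the rate is
not minimal, we have not computed the excess $\delta$ in~\eqref{bad}.
Finally, our results concern the limit of fine sampling, and we make no claim
about the exponent at a fixed oversampling factor.

\appendix
\section{Appendix}\label{A1}
Here we prove Lemma~\ref{l.curve} and complete the proof of
Theorem~\ref{t.crit}. Both use the following construction, which adapts the
models of Berger, Coburn and Lebow~\cite{BCL} for commuting isometries and of
Agler and Young~\cite{AY} for $\Gamma$-isometries.

\begin{lemma}\label{l.model}
Let $x_1,\dots,x_d,\tau$ be real functions on a standard probability space,
with $|x|^2=1+\tau^2$, and put
\[
 Z=\frac{\tau-i}{\tau+i},\qquad Y_j=\frac{x_j}{\tau+i}.
\]
Let $H\subset L^2$ be a closed subspace containing $1$, such that $ZH$ and
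all $Y_jH$ lie in $H\ominus\bbC1$. Then on $\cN=H\ominus ZH$ there are
operators $X_j(\tau)=A_j+\tau C_j$, with $A_j,C_j$ bounded and self-adjoint,
such that:
\begin{enumerate}
\item[(i)] \emph{(P1)} holds, $1\in\cN$, and $X_j(-i)1=0$;
\item[(ii)] $\cL=\bigoplus_{n\in\bbZ}Z^n\cN$ is unitarily equivalent to
  $L^2(\bbR,\frac{d\tau}{\pi(1+\tau^2)};\cN)$, in such a way that $H\cap\cL$
  is the Hardy space of the upper half-plane for this measure, and a bounded
  continuous function $\Phi(x,\tau)$ acts as $\Phi(X(\tau),\tau)$;
\item[(iii)] for each real $\tau_0$, the set
  $\sigma(X(\tau_0))\times\{\tau_0\}$ lies in the essential range of
  $(x,\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|Z|=1$, $|Y_j|\le1$ and $\overline{Y_j}Z=Y_j$. Let $a_j$ be the
compression of $Y_j$ to $\cN$. For $w,w'\in\cN$ and $h\in H$,
\[
 \langle Y_jw,Zw'\rangle=\langle w,Y_jw'\rangle,\qquad
 \langle Y_jw,Z^2h\rangle=\langle w,ZY_jh\rangle=0 .
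\]
As $H=\cN\oplus Z\cN\oplus Z^2H$, it follows that $Y_jw=a_jw+Za_j^*w$.

The spaces $Z^n\cN$ are mutually orthogonal. They lie in $H$ for $n\ge0$ and
are orthogonal to $H$ for $n<0$. Their sum $\cL$ reduces $Z$ and each $Y_j$.
Sending $Z^nw$ to the function $(\frac{\tau-i}{\tau+i})^nw$ of a real
variable $\tau$ gives the equivalence in (ii). It takes $Y_j$ to
multiplication by $X_j(\tau)/(\tau+i)$, where
\[
 X_j(\tau)=(\tau+i)a_j+(\tau-i)a_j^* .
\]
The $Y_j$ commute and $\sum Y_j^2=Z$, which gives (P1). The claim about
$\Phi$ follows from the functional calculus. Since $ZH$ and $Y_jH$ are
orthogonal to $1$, we have $1\in\cN$ and $a_j^*1=0$. Finally, if $\Phi$
vanishes on the essential range, then $\Phi(X(\tau),\tau)=0$ for almost every
$\tau$, and by continuity for every $\tau$. This gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l.curve}]
The functions $Z$ and $Y_j$ are rational in $z$, bounded on the circle,
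analytic in the disk, and zero at $z=0$. So Lemma~\ref{l.model} applies with
$H$ the Hardy space of the disk. Part (iii) at $\tau_0=0$ gives
$\sigma(A)\subset\partial W$. Letting $\tau_0\to\infty$, so that
$X(\tau_0)/\tau_0\to C$, gives $\sigma(C)\subset\partial K$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{t.crit}]
Assume that $M(c)\le e^c$ for all $c$. Let $\Gamma$ be the convex cone
$\{(\xi,s):s\ge0,\ \xi\in sK\}$, and let $\cA$ be the algebra of functions
\[
 F(x,\tau)=\int_\Gamma e^{i(s\tau-\xi\cdot x)}\,d\mu(\xi,s),
\]
where $\mu$ is a finite complex measure. Write
$\|F\|=\sup_{\Omega\times\bbR}|F|$. We claim that
\begin{equation}\label{char}
 |F(0,i)|\le\|F\|\qquad\text{for }F\in\cA .
\end{equation}
By truncation we may assume that $\mu$ is supported in $s\le N$, with $N$ an
integer. Write $F=\sum_{n=0}^NF_n$, where $F_n$ corresponds to the measure
$(1-|s-n|)_+\,\mu$. Each $F_n$ is the convolution of $F$, in $\tau$, with a
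modulated Fej\'er kernel, so $\|F_n\|\le\|F\|$. As a function of $x$ it has
spectrum in $(n+1)K$, so $|F_n(0,\tau)|\le e^{n+1}\|F\|$ for real $\tau$. The
function $e^{-i(n-1)\tau}F_n(0,\tau)$ is bounded in the upper half-plane, and
therefore $|F_n(0,i)|\le e^2\|F\|$. Summing, and applying the result to
$F^k$, we get $|F(0,i)|^k\le e^2(kN+1)\|F\|^k$. Letting $k\to\infty$
proves~\eqref{char}.

By the Hahn--Banach and Riesz theorems there is a measure $\omega$ on
$\Omega\times\bbR$, of total variation at most $1$, with
\begin{equation}\label{rep}
 \int F\,d\omega=F(0,i)
\end{equation}
for all $F\in\cA$ that vanish at infinity. Let $G\in\cA$ correspond to a
probability density on $\Gamma$. Applying~\eqref{rep} to
$F(x,\tau)G(\epsilon x,\epsilon\tau)$ and letting $\epsilon\to0$ extends it
to all of $\cA$. The choice $F=1$ shows that $\omega$ is a probability
measure.

Next we locate the support of $\omega$. If $f$ is bounded with spectrum in
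$sK$, apply~\eqref{rep} to $f(x)\chi(\epsilon x)e^{i(s+\epsilon)\tau}$ and
let $\epsilon\to0$. This gives $\int fe^{is\tau}d\omega=f(0)e^{-s}$. Taking
$f=1$, we see that $\tau$ has the Cauchy distribution. Taking
$f=\cos(s\varrho)$, with $\varrho=\sqrt{|x|^2-1}$, we get
\[
 \int\bigl(e^{is(\tau+\varrho)}+e^{is(\tau-\varrho)}\bigr)\,d\omega
 =1+e^{-2s}.
\]
Averaging over $0\le s\le s_0$ and letting $s_0\to\infty$ yields
$\omega\{\tau=-\varrho\}+\omega\{\tau=\varrho\}=1$. Since
$\omega\{\tau=0\}=0$, we conclude that $|x|^2=1+\tau^2$ almost everywhere.

Let $H$ be the closure of $\cA$ in $L^2(\omega)$. The function
$1/(\tau+i)=-i\int_0^\infty e^{is\tau-s}ds$ belongs to $\cA$. Because
$B\subset K$, so do
\[
 Z\qquad\text{and}\qquad
 e^{i\epsilon\tau}\,\frac{e^{i\epsilon x_j}-1}{i\epsilon(\tau+i)}
 \quad(\epsilon>0).
\]
These functions vanish at $(0,i)$, so by~\eqref{rep} they multiply $H$ into
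$H\ominus\bbC1$. The second is bounded by $1$ almost everywhere and tends to
$Y_j$ as $\epsilon\to0$. Hence Lemma~\ref{l.model} applies. It gives (P1),
the vector $\psi=1$ of part (a), and $\sigma(A)\subset\Omega$, which is the
first half of~\eqref{contact}.

It remains to show that $\xi\cdot C\le1$ for $\xi\in K$. For $\epsilon>0$ the
function $e^{i\epsilon(\tau-\xi\cdot x)}$ is in $\cA$, so it preserves
$H\cap\cL$. For a unit vector $w\in\cN$, the entire function
$\langle e^{i\epsilon(\tau-\xi\cdot X(\tau))}w,w\rangle$ therefore agrees on
$\bbR$ with a Hardy space function, and there it is bounded by $1$. By
boundary uniqueness, it is bounded by $1$ at $\tau=i$. Differentiating its
real part at $\epsilon=0$ gives $-1+\langle(\xi\cdot C)w,w\rangle\le0$.
\end{proof}

\section{Appendix}\label{A2}
We finish the proof of Theorem~\ref{t.cube}. We are in the situation of
Lemma~\ref{l.eq}, with $d=3$ and no shared axis. We show first that $O$ has
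no zero entry, and then that it belongs to one of at most two equivalence
classes.

Since $A_j\psi=iC_j\psi$, the Gram matrices $\langle A_j\psi,A_k\psi\rangle$
and $\langle C_j\psi,C_k\psi\rangle$ coincide. This matrix has trace $1$ and
is diagonal in both bases $(e_i)$ and $(v_j)$. A simple eigenvalue would give
a shared axis, so the matrix is $\frac13I$. Hence $(v\cdot X(\tau))\psi\ne0$
for every real $\tau$ and every unit vector $v$. In other words,
$\sigma(X(\tau))$ is not contained in any plane through the origin.

Suppose that $O_{11}=0$. Put $m=e_1\times v_1$ and $z=m\cdot x$, so that
$(x_1,y_1,z)$ are orthonormal coordinates. Write
\[
 v_2=e_1\cos\theta+m\sin\theta,\qquad e_2=v_1\cos\theta'+m\sin\theta'.
\]
As no axis is shared, $\sin2\theta$ and $\sin2\theta'$ are nonzero. By
Lemma~\ref{l.eq}(ii), $x_1y_1=0$ on $\Sigma$. On this pair of planes $\pi_K$
is a fixed nonzero multiple of $x_1z^2$, and $\pi_W$ is a fixed nonzero
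multiple of $y_1z^2$. So Lemma~\ref{l.eq}(iii) reads
\begin{align}
 2x_1z^2&=\sin2\theta\,(x_1\sin2\theta-z\cos2\theta),\label{d1}\\
 2y_1z^2&=\tau^2\sin2\theta'\,(y_1\sin2\theta'-z\cos2\theta').\label{d2}
\end{align}
Take a point of $\sigma(X(1))$ with $y_1\ne0$. It has $x_1=0$, and $z\ne0$
by~\eqref{d2}, so \eqref{d1} gives $\cos2\theta=0$. Symmetrically,
$\cos2\theta'=0$. Thus $x_1(2z^2-1)=y_1(2z^2-\tau^2)=0$ on $\Sigma$.

Moreover, $m\cdot A$ and $m\cdot C$ now have norm at most $1/\sqrt2$. For
$|\tau|\ne1$ this gives $z^2\le\frac12(1+|\tau|)^2<1+\tau^2$, so $x_1$ and
$y_1$ cannot both vanish. Hence $T=m\cdot X(\tau)$ satisfies
$(2T^2-1)(2T^2-\tau^2)=0$ for these $\tau$, and so for all complex $\tau$.
Applying this to $\psi$ at $\tau=-i$ gives $\psi=0$, a contradiction.

So $O$ has no zero entry, and \eqref{cauchy} holds. The six numbers $s_i,t_j$
are distinct, because $O$ is invertible. Put
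\begin{gather*}
 F=\prod_i(t-s_i),\qquad r=\sum_i\frac{a_i^2}{t-s_i},\qquad G=F\cdot(r-1),\\
 n(t)=F\cdot\Bigl(\frac{a_1}{t-s_1},\frac{a_2}{t-s_2},\frac{a_3}{t-s_3}\Bigr).
\end{gather*}
Multiplying~\eqref{cauchy} by $a_i$ and summing gives $r(t_j)=1$. So the
cubic $G$ has the roots $t_j$, and these interlace with the $s_i$. Also
\[
 \Delta\equiv F'G-FG'=-F^2r'=|n|^2 .
\]
The map $n$ parametrizes a nonsingular projective conic, with $n(s_i)$
parallel to $e_i$ and $n(t_j)$ parallel to $v_j$. By Lemma~\ref{l.eq}, the
points $x$ of $\Sigma$ give infinitely many points of this conic, and at each
of them
\[
 |x|^2\ell_K\ell_W=(1+\tau^2)\ell_K\ell_W=\pi_K\ell_W+\pi_W\ell_K .
\]
The outer terms are homogeneous quartics in $x$, so they agree on the whole
conic. Comparing zeros shows that $\pi_K(n)=kF^2$ and $\pi_W(n)=k'G^2$ with
$k,k'\ne0$. With the quadratics $f=\ell_K(n)/k$ and $g=\ell_W(n)/k'$, we get
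\begin{equation}\label{key}
 \Delta\,fg=F^2g+G^2f .
\end{equation}
The definitions of $\ell_K$ and $\ell_W$ give $\Delta f=F^2$ at each $t_j$,
and $\Delta g=G^2$ at each $s_i$. Hence
\begin{equation}\label{sign}
 \text{the six numbers }f(t_j),\ g(s_i)\text{ are nonzero and have the same
 sign.}
\end{equation}

We regard $F,G$ as binary cubic forms and $f,g$ as binary quadratic forms.
Then $\Delta$ is a constant multiple of the Jacobian of $F$ and $G$. We may
therefore make a real projective change of $t$, or rescale $F$ and $G$. After
multiplying $f$ and $g$ by suitable constants of the same sign, \eqref{key}
and~\eqref{sign} still hold. Let $w=\gcd(f,g)$. By~\eqref{sign}, $w$ is prime
to $FG$. By~\eqref{key}, $f/w$ divides $F^2$ and $g/w$ divides $G^2$.

\medskip\noindent
\emph{Case $\deg w=2$.} The constant $g/f$ is positive, since otherwise $f$
would alternate in sign at six consecutive points. After rescaling, $f=g$ and
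$f\Delta=F^2+G^2$. So $f$ is definite, and we may take it to be a multiple of
$1+t^2$. With $t=\tan\theta$, the equation says that $\arg(G+iF)$ has
constant derivative in $\theta$. The six interlacing points are thus equally
spaced in $\theta$.

\medskip\noindent
\emph{Case $\deg w=1$.} Move the zeros of $f/w$, $g/w$ and $w$ to $0$,
$\infty$ and $-1$. Then $F=tP$ and $G=Q$, with $P,Q$ of degree $2$, while
$f=f_0t(1+t)$ and $g=g_0(1+t)$. With $D=(1+t)\frac d{dt}-3$,
equation~\eqref{key} becomes
\[
 Q\,(DF-Q/g_0)=F\,(DQ+P/f_0).
\]
Here $DF$ has degree at most $2$, and the cubic $F$ is prime to $Q$. So both
sides vanish, which gives $Q=g_0DF$ and $D^2(tP)=-\lambda P$ with
$\lambda=1/(f_0g_0)$. Writing $P=\sum P_k(1+t)^k$ and $P_{-1}=0$, we obtain
\[
 (3-k)^2(P_k-P_{k-1})=\lambda P_k,\qquad k=0,1,2 .
\]
As $P_0=P(-1)\ne0$, this forces $\lambda=9$ and $P_0:P_1:P_2=10:-8:1$. So $P$
and $Q$ are multiples of $t^2-6t+3$ and $3t^2-6t+1$.

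\medskip\noindent
\emph{Case $\deg w=0$.} The zeros of $f$ are among the $s_i$. If they were
distinct, interlacing would give $f$ both signs on the $t_j$. So $f$ has a
double zero, and likewise $g$. Move these to $0$ and $\infty$. Then $F=tP$
and $G=Q$, with $P,Q$ of degree $2$, while $f=f_0t^2$ and $g=g_0$ with
$f_0g_0>0$. Now let $D=t\frac d{dt}$. Equation~\eqref{key} becomes
\[
 Q\,(DP-Q/g_0)=P\,(DQ-Q+P/f_0).
\]
Since $P$ and $Q$ are coprime, there is a real constant $\mu$ with
$Q=g_0(D-\mu)P$ and $P=f_0(1+\mu-D)Q$. The coefficients of $1$ and $t^2$ in
$P$ are nonzero, so $f_0g_0(k-\mu)(1+\mu-k)=1$ for $k=0$ and $k=2$. This
requires $0<k-\mu<1$ for both values of $k$, which is impossible.

\medskip
Up to projective equivalence there are thus at most two configurations
$(\{s_i\},\{t_j\})$. A projective change multiplies the matrix
$(1/(t_j-s_i))$ on both sides by invertible diagonal matrices. So if $O$ and
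$O'$ have equivalent configurations, then after permutations $O'=D_1OD_2$
with $D_1,D_2$ real and diagonal. Orthogonality gives $D_1^2O=OD_2^{-2}$.
Since $O$ has no zero entry, $D_1^2$ and $D_2^{-2}$ are the same scalar, and
$O'$ is equivalent to $O$. Hence at most two classes without a shared axis
have the minimal rate. Examples~\ref{ex1} and~\ref{ex2} supply two different
ones, and the proof is complete.\qed

\end{document}
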